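\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bY}{\mathbb{Y}}

\begin{document}
\title{Globally Optimal Model Predictive Coverage Control for Agents of Finite Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model predictive coverage controllers can prevent collisions by confining each agent to a tightened Voronoi cell. We show that such cells can stop $M$ agents at a non-centroidal and highly suboptimal configuration, even if their radius is exponentially small in $M$. We then give a scheme that works in a convex area of dimension $D\ge2$ for radii up to an explicit constant times $M^{-1/D}$, the best possible order. It applies to constrained nonlinear agents with a continuous family of cost controllable steady states. It needs either a fixed relative gap between the agents at the start or some spare room around the area. For a known bounded density, which must be bounded away from zero if the area has walls, the agents converge to a global minimizer of the coverage cost with finitely many cell updates. If the initial gaps are at least one radius, and if there is spare room or the radius is of order $M^{-1/D}$, then $O(M^{1/D})$ updates suffice. No scheme based on convex cells does better in the worst case. For an unknown density spanned by finitely many locally independent features, the agents converge almost surely to a single global minimizer of the true cost. Global optimality relies on solving static nonconvex programs; with a cheaper planner, the agents approach the set of true centroidal configurations. All constraints hold at every time step, and pairwise gossip is the only communication.
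\end{abstract}

\begin{IEEEkeywords}
Coverage Control, Nonlinear Predictive Control, Collision Avoidance, Active Learning, Multi-Agent Systems
\end{IEEEkeywords}

\section{Introduction}

A team of robots that serves an area should spread out so that every point has a robot nearby, with more robots where the demand is high. This task is known as \emph{coverage control}. Its standard solution moves each agent towards the centroid of its Voronoi cell~\cite{Du,Cortes}. Real agents have nonlinear dynamics, must not collide, and often have to learn the demand while they move. Collision avoidance interferes with convergence, because the constraints that keep two agents apart can also keep them from their centroids. This paper asks how large the agents can be if they are still to reach an optimal configuration, and how much coordination this takes.

\subsubsection*{Related Work}
Model predictive control (MPC) for tracking~\cite{Limon} was applied to coverage in~\cite{Carron}. The closest work is that of Rickenbach et al.~\cite{Rickenbach}. They combine tracking MPC without terminal constraints, active learning on a central server, and tightened Voronoi cells, a device also used in~\cite{Zhou}. Their Theorems~2--5 state recursive feasibility, collision avoidance and convergence to a centroidal Voronoi configuration. In their Theorem~5, on the one-layer learning scheme, the limit is centroidal for the limiting \emph{estimate} of the density, and the remaining variance at feasible positions is at most $\Delta H/S$ for an exploration weight $S$. These theorems bound neither the admissible radius, nor the suboptimality of the limit, nor the number of partition updates. A gossip-based implementation is left open there. Later MPC work treats general cooperative tasks~\cite{Koehler}, decentralized collision avoidance~\cite{Studt} and event-triggered centroid tracking~\cite{Zhu}.

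Gossip coverage for point agents is studied in~\cite{Bullo}, and learning of the density in~\cite{Todescato}. Regret and approximation bounds on discrete domains are given in~\cite{Wei,Prajapat,Zhang}. We know of no earlier guarantee of globally optimal coverage for constrained nonlinear agents that fill a fixed fraction of the area.

We also build on two other lines of work. First, the points of an optimal quantizer are known to be separated by a distance of order $M^{-1/D}$, under positivity or regularity conditions on the density~\cite{Gruber,GLP,Choksi}. Second, interchangeable discs can be moved between sufficiently separated configurations~\cite{Turpin,Banyassady}. In particular, Turpin et al.~\cite{Turpin} showed that the assignment minimizing squared distances makes synchronous straight motions safe if start and goal points are separated by more than $2\sqrt2$ radii. Our routes start from their argument.

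\subsubsection*{Contributions}
We consider $M$ agents of radius $r$ in dimension $D\ge2$, with cost controllable steady states that depend continuously on the position. We keep the safety guarantees of~\cite{Rickenbach} and, with a different rule for targets and cells, strengthen its convergence guarantee in four ways.

\emph{(a) Radius.} Our scheme admits $r\le cM^{-1/D}$, with an explicit $c$ that depends on the area, the density, and the initial gaps or spare room (Assumption~\ref{as:radius}). No larger order is possible. In contrast, the two algorithms of~\cite{Rickenbach} for known densities can stall at a radius of order $2^{-M/2}$, for a density between $1$ and $8$ (Proposition~\ref{pr:stall}).

\emph{(b) Limit.} If the features of the unknown density are linearly independent on every ball, the variance vanishes everywhere and the positions converge almost surely to one global minimizer of the true cost (Theorem~\ref{th:learn}). This requires global solutions of static programs. A cheaper planner leads to centroidal configurations of the true density, and it preserves the ratio of any approximation routine up to a factor $1+\delta$.

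\emph{(c) Coordination.} For a known density and initial distances of at least $3r$, we need $O(M^{1/D})$ cell updates if there is spare room or $r$ is of order $M^{-1/D}$. Otherwise we lose a logarithm (Theorem~\ref{th:known}). Every scheme that certifies safety by convex cells needs $\Omega(M^{1/D})$ updates in the worst case, however small the agents are (Theorem~\ref{th:lower}).

\emph{(d) Communication.} No server is needed. Pairwise exchanges over a network that is connected in the long run suffice. We obtain this with a standard synchronizer~\cite{Awerbuch}, so planning is replicated on the agents and not divided among them.

The main new tools are a separation bound that needs only an upper bound on the density (Proposition~\ref{pr:sep}), and a route that expands an arbitrarily tight cluster shell by shell (Proposition~\ref{pr:route}).

\subsubsection*{Outline}
Section~\ref{sec:problem} poses the problem, and Section~\ref{sec:framework} describes how one agent tracks and measures. Section~\ref{sec:cells} makes the joint motion safe. Section~\ref{sec:alg} contains the algorithms and main results, and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

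\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\bB_\rho(q)$ for the closed ball of radius $\rho$ around $q$, and $\bB_\rho=\bB_\rho(0)$. The Minkowski sum and the Pontryagin difference are $\oplus$ and $\ominus$. The separation of a configuration $p=(p_1,\dots,p_M)$ is $\sep(p)=\min_{i\ne j}\|p_i-p_j\|$. We set $1/0=\infty$. Ties in all algorithms are broken by a fixed measurable rule known to every agent.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamics and Constraints}
The area $\bA\subset\bR^D$, $D\ge2$, is a compact convex polytope of diameter $L$ that contains a ball of radius $R>0$. There are $M\ge2$ agents with dynamics
\begin{equation}
x_{i,k+1}=f_i(x_{i,k},u_{i,k}),\qquad p_{i,k}=C_ix_{i,k},
\end{equation}
and constraints $x_{i,k}\in\mathbb X_i$, $u_{i,k}\in\mathbb U_i$. Each agent fits in a ball of radius $r>0$ around its position. Collision avoidance means $\sep(p_k)\ge2r$ for all $k$.

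Start and target positions lie in $\bQ=\bA\ominus\bB_w$, where $0\le w<R$. We place the origin in $\bQ$. Intermediate setpoints lie in $\bG=(1+\mu)\bQ$, where $0\le\mu\le1$. The choice $w>0$, $\mu=0$ describes an area with walls, which are then part of the state constraints. The choice $w=0$ describes an open border, and $\mu>0$ means that there is spare room.

\begin{assumption}\label{as:dyn}
The maps $f_i$ are known and continuous, the states are measured, and $\mathbb X_i,\mathbb U_i$ are compact. There are continuous maps $(\bar x_i,\bar u_i):\bG\to\mathbb X_i\times\mathbb U_i$ with $f_i(\bar x_i(q),\bar u_i(q))=\bar x_i(q)$ and $C_i\bar x_i(q)=q$.
\end{assumption}

Such a parametrization is common in tracking MPC~\cite{Limon,Koehler}. For a car, it amounts to standing still with a fixed heading. It takes the place of the target cost conditions in~\cite[Assumptions~5--7]{Rickenbach}.

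\begin{assumption}\label{as:gossip}
At each time, a possibly empty set of pairs of agents exchanges data. The schedule is fixed but unknown. The pairs that do so infinitely often form a connected graph on the agents.
\end{assumption}

\subsection{Coverage Control}
A \emph{density} is a bounded measurable function $\psi:\bA\to[0,\infty)$ with positive integral. The true density is $\phi$. The coverage cost is
\begin{equation}
H(p,\psi)=\int_{\bA}\min_i\|q-p_i\|^2\psi(q)\,dq,
\end{equation}
and $H^*(\psi)>0$ is its minimum over $\bA^M$. Let $\bW_{p,i}\subseteq\bA$ be the Voronoi cell of $p_i$. If several points coincide, the lowest index receives the cell. Its mass and centroid are $m_i(p,\psi)$ and $c_i(p,\psi)$, with $c_i=p_i$ if $m_i=0$. The configuration is \emph{centroidal} if all masses are positive and $p=c(p,\psi)$. For a set $\bO$ of mass $m$ and centroid $c$, and any point $y$,
\begin{equation}\label{eq:axis}
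\int_{\bO}\|q-y\|^2\psi\,dq=\int_{\bO}\|q-c\|^2\psi\,dq+m\|y-c\|^2.
\end{equation}

The admissible radius is governed by the length
\begin{equation}
b^*(\psi)=\kappa_D\left(\frac{\int_{\bA}\psi\,dq}{M\sup\psi}\right)^{1/D},\qquad
\kappa_D=\frac{(D!)^{1/D}}{D+1}>\frac1e.
\end{equation}

\begin{assumption}\label{as:radius}
The agents know numbers $a,b$ such that
\begin{equation}\label{eq:radius}
2r<a\le b<b^*(\phi),\qquad \frac1{a^2}+\frac1{b^2}<\frac{(1+\mu)^2}{4r^2},
\end{equation}
and their initial setpoints $\bar p_0\in\bQ^M$ satisfy $\sep(\bar p_0)\ge a$. Moreover, $w=0$ or
\begin{equation}\label{eq:wall}
w<w^*(\phi):=\frac{\inf\phi}{\sup\phi}\,\frac{Rb}{(D+1)L}.
\end{equation}
\end{assumption}

By~\eqref{eq:radius}, the following constants are positive:
\begin{equation}
\begin{gathered}
g=\min\Big\{a,\frac{(1+\mu)ab}{\sqrt{a^2+b^2}}\Big\},\\
\tau_0=\frac{g-2r}4,\qquad \eta=1-\frac{2r}g.
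\end{gathered}
\end{equation}

\begin{remark}
Write $a_0=\sep(\bar p_0)$ and $b^*=b^*(\phi)$. Numbers $a\le a_0$ and $b$ satisfying~\eqref{eq:radius} exist in each of these cases:
\begin{enumerate}
\item $a_0>2r$ and $2r<b^*\min\{1,\sqrt{2\mu+\mu^2}\}$;
\item $a_0\ge2(1+\varsigma)r$ and $2r<\sqrt\varsigma\,b^*$, with $0<\varsigma\le0.4$;
\item $a_0>2\sqrt2\,r$ and $2r<b^*/\sqrt2$.
\end{enumerate}
For fixed $\mu>0$ in 1), fixed $\varsigma$ in 2), and in 3), this allows radii of order $M^{-1/D}$. So does~\eqref{eq:wall} if $\inf\phi>0$ and $w$ is proportional to $r$. Conversely, $M$ disjoint balls centered in $\bA$ lie in a ball of radius $3L/2$, which forces $r\le\frac32LM^{-1/D}$.

For a uniform planar density and $w=0$, the total area of the agents may be any fraction of the area of $\bA$ below $\pi/36$ in case 3). In case 1) with $\mu\ge\sqrt2-1$, the bound is $\pi/18$. The data of the learning experiment in~\cite{Rickenbach}, namely $r=0.115$, $a=0.38$ and $b^*\approx0.70$, satisfy~\eqref{eq:radius} with $b=0.6$ and $\mu=0$.
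\end{remark}

\section{Control and Learning Framework}\label{sec:framework}

\subsection{Nonlinear Tracking MPC}
Each agent stores a setpoint $\bar p_i\in\bG$ and a closed cell $\bP_i\subseteq\bR^D$. For a stage cost $\ell_i$, let $V_{N,i}(x,q,\bP)$ be the optimal value of
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\sum_{l=0}^{N-1}\ell_i(x_l,u_l,q)\\
\text{s.t. }&x_0=x,\quad x_{l+1}=f_i(x_l,u_l),\\
&x_l\in\mathbb X_i,\ u_l\in\mathbb U_i,\ C_ix_l\in\bP,\quad 0\le l<N.
\end{aligned}
\end{equation}
At every time step, including those in which it waits, agent $i$ solves~\eqref{eq:mpc} for $(x_{i,k},\bar p_i,\bP_i)$ and applies the first input.

\begin{assumption}\label{as:cost}
The stage cost $\ell_i\ge0$ is continuous, and $\ell_i^*(x,q)=\min_{u\in\mathbb U_i}\ell_i(x,u,q)$ vanishes exactly when $x=\bar x_i(q)$. There are $\chi>0$ and $\gamma\ge1$ such that, for all $i$, all horizons $n$, and all $(x,q)\in\mathbb X_i\times\bG$ with $\ell_i^*(x,q)\le\chi$,
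\[
V_{n,i}(x,q,\bR^D)\le\gamma\,\ell_i^*(x,q).
\]
\end{assumption}

This is the cost controllability condition of~\cite{Boccia}, also used in~\cite{Rickenbach}. The cost need not be quadratic. By compactness, for each $\tau>0$ we can fix $\chi_\tau\in(0,\chi]$, nondecreasing in $\tau$, and $\Delta_\tau>0$ such that, for all agents,
\begin{align}
\ell_i^*(x,q)\le\gamma\chi_\tau&\ \Longrightarrow\ \|C_ix-q\|\le\tau,\label{eq:chi}\\
\|q-q'\|\le\Delta_\tau&\ \Longrightarrow\ \ell_i^*(\bar x_i(q),q')<\chi_\tau.\label{eq:Delta}
\end{align}
For a bound $V_{\max}\ge0$ on the initial tracking cost, put
\[
\bar\gamma=\max\{\gamma,V_{\max}/\chi_{\tau_0}\},\qquad N^*=1+2\gamma\bar\gamma.
\]
If the agents start at their steady states, we can take $V_{\max}=0$ and $N^*=1+2\gamma^2$.

We call agent $i$ \emph{$\tau$-locked} if $V_{N,i}(x_i,\bar p_i,\bR^D)\le\gamma\chi_\tau$. This property does not involve the cell. Setpoints are moved by a routine $\textsc{Go}(q,\tau)$, which is a simple reference governor~\cite{Garone}:
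\begin{enumerate}
\item Wait for at least one step, and until $V_{N,i}(x_i,\bar p_i,\bP_i)\le\gamma\chi_\tau$.
\item While $\bar p_i\ne q$, let $q'$ be the point of the segment $[\bar p_i,q]$ at distance $\min\{\Delta_\tau,\|q-\bar p_i\|\}$ from $\bar p_i$. Wait until $\ell_i^*(x_i,q')\le\chi_\tau$, and then set $\bar p_i=q'$.
\end{enumerate}

\begin{lemma}\label{lem:go}
Let Assumptions~\ref{as:dyn} and~\ref{as:cost} hold, $N\ge N^*$ and $0<\tau\le\tau_0$. Let $\bS\subseteq\bG$ be convex, with $\bar p_i\in\bS$ and $\bS\oplus\bB_{\tau_0}\subseteq\bP_i$.
\begin{enumerate}
\item[(a)] A $\tau$-locked agent satisfies $\|p_i-\bar p_i\|\le\tau$ and $V_{N,i}(x_i,\bar p_i,\bP_i)\le\gamma\chi_\tau$.
\item[(b)] If $V_{N,i}(x_i,\bar p_i,\bP_i)\le\bar\gamma\chi_{\tau_0}$ and the setpoint is held, then~\eqref{eq:mpc} stays feasible, its value tends to zero, and $x_{i,k}\to\bar x_i(\bar p_i)$. A $\tau$-locked agent stays $\tau$-locked.
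\item[(c)] Under the bound in (b), $\textsc{Go}(q,\tau)$ ends in finite time for every $q\in\bS$. Problem~\eqref{eq:mpc} is feasible throughout, and the agent is $\tau$-locked from the end of step~1 on.
\end{enumerate}
\end{lemma}

\subsection{Data Collection and Linear Regression}
An agent at $p\in\bA$ can measure $o=\phi(p)+\nu$. The noise samples are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. They need not be Gaussian.

\begin{assumption}\label{as:feat}
We have $\phi=\Phi\theta$ with unknown $\theta\in\bR^\upsilon$ and known continuous features $\Phi:\bA\to\bR^{1\times\upsilon}$. The features are linearly independent on every ball contained in $\bA$.
\end{assumption}

This holds for linearly independent analytic features, such as monomials, Fourier modes or Gaussians. In~\cite[Assumption~4]{Rickenbach}, independence is required on the Voronoi cells instead.

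Let $\bS\subseteq\bQ$ be compact and convex with nonempty interior. The routine $\textsc{Explore}(\bS,\tau,\lambda)$ starts with $G_i=0\in\bR^{\upsilon\times\upsilon}$ and $h_i=0\in\bR^\upsilon$. It repeats the following steps until $G_i\succeq\lambda I$:
\begin{enumerate}
\item Let $v$ be a unit eigenvector for the smallest eigenvalue of $G_i$. Let $\mathbb E$ be the set of interior points $q$ of $\bS$ with $|\Phi(q)v|>\frac12\max_{\bS}|\Phi v|$.
\item Call $\textsc{Go}(q,\tau)$ for some $q\in\mathbb E$, and wait until $p_i\in\mathbb E$.
\item Measure $o$. Add $\Phi(p_i)^\top\Phi(p_i)$ to $G_i$ and $\Phi(p_i)^\top o$ to $h_i$.
\end{enumerate}
Finally, the routine returns to the original setpoint by $\textsc{Go}$ with tolerance $\tau$.

\begin{lemma}\label{lem:explore}
Under Assumption~\ref{as:feat} and the hypotheses of Lemma~\ref{lem:go}(c), $\textsc{Explore}(\bS,\tau,\lambda)$ ends in finite time.
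\end{lemma}

\section{Cell Update, Collision Avoidance, and Recursive Feasibility}\label{sec:cells}

The initial cell of agent $i$ is the Voronoi cell of $\bar p_{i,0}$ in $\bR^D$, tightened by $\bB_r$. We call the start \emph{feasible} if~\eqref{eq:mpc} with this cell and setpoint has value at most $V_{\max}$ for every agent.

The motion is divided into \emph{phases}. In phase $0$, agent $i$ calls $\textsc{Go}(\bar p_{i,0},\tau_0)$. Each later phase is given by compact convex sets $\bS_1,\dots,\bS_M\subseteq\bG$, where $\bS_i$ contains the setpoint at which agent $i$ ended the previous phase, and
\begin{equation}\label{eq:phase}
\operatorname{dist}(\bS_i,\bS_j)\ge2r+2\tau_0\qquad(i\ne j).
\end{equation}
On entering the phase, agent $i$ updates its cell to $\bP_i=\bS_i\oplus\bB_{\tau_0}$. It then executes $\textsc{Go}$ or, under Assumption~\ref{as:feat}, $\textsc{Explore}$ within $\bS_i$, with a tolerance $\tau\le\tau_0$.

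An agent that has finished a phase creates a message with the phase number, its own index and any data to be shared. It enters the next phase once it holds the messages of all $M$ agents for the current one. In a pairwise exchange, both agents keep all messages that carry one of the two largest phase numbers they have seen. Different agents may thus update their cells at different times.

\begin{proposition}\label{pr:safe}
Let Assumptions~\ref{as:dyn}--\ref{as:cost} hold, let $N\ge N^*$, and let the start be feasible. For any sequence of phases,~\eqref{eq:mpc} is recursively feasible, the state and input constraints hold, and the agents do not collide. Every phase ends in finite time.
\end{proposition}

A \emph{route} is a sequence of configurations $z^0,\dots,z^K\in\bG^M$ such that, for each $l$, the segments $\bS_i=[z_i^{l-1},z_i^l]$ satisfy~\eqref{eq:phase}. To \emph{follow} it with tolerance $\tau$, the agents execute one phase for each of its $K$ \emph{legs}, with the calls $\textsc{Go}(z_i^l,\tau)$.

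\begin{proposition}\label{pr:route}
Let~\eqref{eq:radius} hold, and let $z,y\in\bQ^M$ satisfy $\sep(z)\ge a$ and $\sep(y)\ge b$. There is a route from $z$ to a relabeling of $y$ with at most
\begin{equation}\label{eq:K}
K^*=\frac{42L}{\eta b}\log(1+3\xi),\qquad \xi=\min\Big\{\frac b{2g},\frac1\mu\Big\},
\end{equation}
legs. If some relabeling satisfies $\|z_i-y_i\|\le\tau_0$ for all $i$, then it is unique and can be reached in one leg.
\end{proposition}

We always use the single leg when it is available. Otherwise, the proof constructs the route from the solution of one linear assignment problem.

\section{Coverage MPC Algorithm}\label{sec:alg}

\subsection{Separated Targets}
Proposition~\ref{pr:route} needs well separated targets, which Lloyd's iteration $y\mapsto c(y,\psi)$ need not provide. Algorithm~\ref{alg:T} adds merge and split moves, a known heuristic in vector quantization~\cite{Kaukoranta}. It acts on planned points only, so these moves are not carried out physically.

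\begin{algorithm}[h]
\caption{Separating Lloyd Step $T(y,\psi)$}\label{alg:T}
Repeat the following pass. Compute $c=c(y,\psi)$, and then:
\begin{enumerate}
\item If $\sep(c)<b$, merge two cells whose centroids are closer than $b$. Let $\bO$ be the heaviest of the resulting $M-1$ sets, and $\hat c$ its centroid. Choose the coordinate $j$ that maximizes $\int_{\bO}|q_j-\hat c_j|\psi\,dq$, and split $\bO$ along $q_j=\hat c_j$. Replace $y$ by the centroids of the $M$ sets. A set without mass keeps one of its points from $y$.
\item Otherwise, if $\sep(y)<b$, replace $y$ by $c$.
\item Otherwise, return $T=c$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:sep}
Let $\psi$ be a density, $0<b<b^*(\psi)$ and $y\in\bA^M$. Algorithm~\ref{alg:T} stops after $J\le4ML^2/(b^*(\psi)^2-b^2)$ merges and at most $2J+2$ passes. Its output has separation at least $b$ and lies in $(\bA\ominus\bB_{w^*(\psi)})^M$. With the masses $m_i$ and centroids $c_i$ of the input,
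\begin{equation}\label{eq:descent}
H(T(y,\psi),\psi)\le H(y,\psi)-\sum_im_i\|y_i-c_i\|^2-J\,\Gamma(\psi),
\end{equation}
where $\Gamma(\psi)=\frac1{4M}(b^*(\psi)^2-b^2)\int_{\bA}\psi\,dq$. Every global minimizer of $H(\cdot,\psi)$ is centroidal and has separation at least $b^*(\psi)$.
\end{proposition}

For a fixed density and a fixed ratio $b/b^*$, the number of passes is $O(M^{1+2/D})$.

\subsection{Known Environment}
If $\phi$ is known, the agents start from a common seed $y^\circ\in\bA^M$, for instance an exact or approximate minimizer of $H(\cdot,\phi)$. They execute phase~$0$, follow the route from $\bar p_0$ to $T(y^\circ,\phi)$ with tolerance $\tau_0$, and then hold their setpoints.

\begin{theorem}\label{th:known}
Let Assumptions~\ref{as:dyn}--\ref{as:cost} hold, let $N\ge N^*$, and let the start be feasible. Then this scheme is recursively feasible, satisfies the state and input constraints, and avoids collisions. Each agent updates its cell at most $K^*$ times. The positions converge to a configuration $p_\infty$ with $H(p_\infty,\phi)\le H(y^\circ,\phi)$. If $y^\circ$ is a global minimizer, then $p_\infty$ is a relabeling of $y^\circ$, and hence a globally optimal centroidal Voronoi configuration.
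\end{theorem}

Fix $\bA$ and $\phi$, and let $b\ge b^*(\phi)/2$ and $a\ge3r$. Then $g\ge a/\sqrt2$ gives $\eta>1/20$. Hence $K^*=O(M^{1/D})$ uniformly in $r$ if $\mu>0$ is fixed. For $\mu=0$, we get $K^*=O(M^{1/D}\log(b/r))$, which is again $O(M^{1/D})$ when $r$ is of order $M^{-1/D}$.

\subsection{Unknown Environment}
Algorithm~\ref{alg:learn} alternates between exploration in shrinking balls and motion to a new target. Its exploration sets satisfy~\eqref{eq:phase}, because their distances are at least $a-2\tau_0\ge2r+2\tau_0$.

\begin{algorithm}[h]
\caption{Learning-Based Coverage MPC}\label{alg:learn}
Execute phase $0$ and set $y^0=\bar p_0$. For stages $n=1,2,\dots$, with $\tau_n=2^{-n}\tau_0$:
\begin{enumerate}
\item Execute a phase with $\bS_i=\bQ\cap\bB_{\tau_n}(y_i^{n-1})$, in which agent $i$ calls $\textsc{Explore}(\bS_i,\tau_n,8^n)$ and shares $(G_i,h_i)$.
\item Compute $\hat\theta_n=(\sum_iG_i)^{-1}\sum_ih_i$ and $\psi_n=\max\{\Phi\hat\theta_n,0\}$.
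\item Compute a target $\hat y^n$ with one of the two planners.
\item Unless $\hat y^n=y^{n-1}$, follow the route from $y^{n-1}$ to $\hat y^n$ with tolerance $\tau_n$. Let $y^n$ be the resulting setpoints.
\end{enumerate}
\end{algorithm}

The \emph{global planner} uses a standard Gaussian vector $\zeta\in\bR^{MD}$, which one agent draws and shares in phase~$0$. With $\bY=\{y\in\bQ^M:\sep(y)\ge b\}$, the target $\hat y^n$ maximizes $\zeta^\top y$ over
\begin{equation}
\bY_n=\Big\{y\in\bY:H(y,\psi_n)\le\min_{\bY}H(\cdot,\psi_n)+2^{-n}\Big\}.
\end{equation}
The linear objective keeps the agents from traveling forever between different minimizers.

The \emph{local planner} uses a constant $\delta>0$ and any deterministic routine that returns a seed $\tilde y^n\in\bA^M$. It sets
\[
\hat y^n=\begin{cases}T(\tilde y^n,\psi_n),&(1+\delta)H(\tilde y^n,\psi_n)<H(y^{n-1},\psi_n),\\ T(y^{n-1},\psi_n),&\text{otherwise.}\end{cases}
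\]
It keeps $\hat y^n=y^{n-1}$ if $\psi_n\equiv0$, if $b^*(\psi_n)\le b$, or if the result is not in $\bQ^M$. The seed may be $y^{n-1}$ itself, or it may come from a $k$-means approximation algorithm such as~\cite{Kanungo}.

\begin{theorem}\label{th:learn}
Let Assumptions~\ref{as:dyn}--\ref{as:feat} hold, let $N\ge N^*$, and let the start be feasible. Then Algorithm~\ref{alg:learn} is recursively feasible, satisfies the state and input constraints, and avoids collisions. Every stage ends in finite time. The predictive variance of Bayesian linear regression on the collected data tends to zero uniformly on $\bA$. Moreover, the following holds almost surely.
\begin{enumerate}
\item[(a)] The estimates satisfy $\sup_{\bA}|\psi_n-\phi|=o(2^{-n})$.
\item[(b)] With the global planner, $p_k$ converges to a single configuration. It is a global minimizer of $H(\cdot,\phi)$ and is centroidal for $\phi$.
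\item[(c)] With the local planner, $H(p_k,\phi)$ converges, and every accumulation point of $p_k$ is centroidal for $\phi$. If the seeds satisfy $H(\tilde y^n,\psi_n)\le\Lambda H^*(\psi_n)$ for all large $n$, then $\lim_kH(p_k,\phi)\le(1+\delta)\Lambda H^*(\phi)$.
\end{enumerate}
\end{theorem}

\section{Limits of Cell-Based Coverage}\label{sec:limits}

\subsection{Stalling in Tightened Voronoi Cells}
In~\cite{Rickenbach}, setpoints are restricted to Voronoi cells tightened by $\varrho=r+\epsilon$, where $\epsilon>0$ is a fixed margin.

\begin{proposition}\label{pr:stall}
Let $M=2n$, $\bA=[-1,1]^D$ and $\varrho=1/(3(2^n-1))$. There are a Lipschitz density with $1\le\phi\le8$ and a non-centroidal configuration $p$ with $\sep(p)=2\varrho$ such that each $p_i$ is the point of $\bW_{p,i}\ominus\bB_\varrho$ closest to $c_i(p,\phi)$. Furthermore,
\[
H(p,\phi)\ge\frac{\lfloor M^{1/D}\rfloor^2}{8D}H^*(\phi).
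\]
Single integrators that start at $p$ never move under Algorithm~3 of~\cite{Rickenbach}, or under its Algorithm~1 with a squared Euclidean target cost.
\end{proposition}

The convergence statements for these two algorithms therefore need a restriction on the radius, or must be read with projected centroids. For the class of Lipschitz densities between $1$ and $8$, with no bound on the Lipschitz constant, the restriction has to be exponential in $M$. Theorem~\ref{th:known} applies to the same instance for all large $M$, for example with $\epsilon=r$, $a=4r$, $b=b^*(\phi)/2$, $w=\varrho$ and $\mu=0$.

\subsection{Number of Cell Updates}
A \emph{cell-based motion} with $K$ epochs is a sequence of configurations $p^0,\dots,p^K$ in $\bR^D$ with the following property. For each $l$, there are convex sets at mutual distance at least $2r$, the $i$th of which contains $p_i^{l-1}$ and $p_i^l$. Sampled at the updates, the closed loops of~\cite{Rickenbach} and of this paper are of this form.

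\begin{theorem}\label{th:lower}
For all $D\ge2$ and $\Lambda\ge1$, there is $c>0$ such that the following holds for all large $n$. Let $M=n^D$, $\bA=[0,1]^D$, $\phi\equiv1$ and $0<r\le1/(16n)$. Let $p^0$ be the grid $\{0,4r,\dots,4(n-1)r\}^D$. Every cell-based motion with $H(p^K,\phi)\le\Lambda H^*(\phi)$ has $K\ge cM^{1/D}$ epochs.
\end{theorem}

These instances satisfy Assumption~\ref{as:radius} with $a=4r$, $b=1/(3n)$ and $w=0$. Thus the bound~\eqref{eq:K} has the optimal worst-case order for every such radius if $\mu>0$ is fixed. For $\mu=0$, it is optimal when $rM^{1/D}$ is bounded below.

\section{Discussion and Conclusions}\label{sec:concl}
Under Assumptions~\ref{as:dyn}--\ref{as:feat}, collision avoidance costs nothing in the limit, even for agents that fill a fixed fraction of the area. The reason is that optimal configurations are well separated, and that they can be reached along routes with few legs.

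The scheme has limitations. We claim no efficient algorithm for the global planner, and every agent stores the whole target configuration. Our bounds count cell updates and stages, not time steps. For an unknown density, the number of updates is infinite, and a lower bound on $b^*(\phi)$ must be known. The scheme has not been tested on hardware. It remains open whether the logarithm in~\eqref{eq:K} is needed for very small agents without spare room.

\appendix

\subsection{Proof of Theorem~\ref{th:known}}
We prove Lemmas~\ref{lem:go} and~\ref{lem:explore} and Propositions~\ref{pr:safe}--\ref{pr:sep} in turn, and then combine them.

\subsubsection{Tracking (Lemma~\ref{lem:go})}
We drop the index $i$. By~\eqref{eq:chi}, the positions along a trajectory of cost at most $\gamma\chi_\tau$ stay in $\bB_\tau(\bar p)\subseteq\bP$. For a $\tau$-locked agent, the values of~\eqref{eq:mpc} with and without the cell therefore agree. This proves (a). Together with Assumption~\ref{as:cost}, the same argument gives, for all $n$,
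\begin{equation}\label{eq:local}
\ell^*(x,\bar p)\le\chi_{\tau_0}\ \Longrightarrow\ V_n(x,\bar p,\bP)\le\gamma\ell^*(x,\bar p).
\end{equation}

Part (b) follows a standard argument; cf.~\cite{Boccia}. Let $V=V_N(x,\bar p,\bP)\le\bar\gamma\chi_{\tau_0}$. Then $V\le\bar\gamma\ell^*(x,\bar p)$, by~\eqref{eq:local} if $\ell^*(x,\bar p)\le\chi_{\tau_0}$ and trivially otherwise. On the optimal trajectory, some $l\in\{1,\dots,N-1\}$ satisfies
\[
\ell^*(x_l,\bar p)\le\frac V{N-1}\le\frac V{2\gamma\bar\gamma}\le\chi_{\tau_0}.
\]
Follow this trajectory from $x_1$ to $x_l$, and continue with the trajectory of length $N-l+1$ from~\eqref{eq:local}. This candidate is feasible, so
\[
V_N(x_1,\bar p,\bP)\le V-\ell^*(x,\bar p)+\frac V{2\bar\gamma}\le\Big(1-\frac1{2\bar\gamma}\Big)V.
\]
Thus the value tends to zero, and so does $\ell^*(x_k,\bar p)$. Compactness gives $x_k\to\bar x(\bar p)$. A locked agent stays locked by (a), since the value with the cell does not increase and bounds the value without it.

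For (c), the wait in step~1 ends by (b) and leaves the agent $\tau$-locked. Each wait in step~2 ends by (b), \eqref{eq:Delta} and continuity of $\ell^*$. After the switch, $\ell^*(x,q')\le\chi_\tau$, so Assumption~\ref{as:cost} makes the agent $\tau$-locked at $q'\in\bS$. There are finitely many switches.\hfill$\blacksquare$

\subsubsection{Exploration (Lemma~\ref{lem:explore})}
By Assumption~\ref{as:feat} and compactness, $c_\Phi=\min_{\|v\|=1}\max_{\bS}|\Phi v|>0$. Hence $\mathbb E$ is open and nonempty, and each repetition ends by Lemma~\ref{lem:go}.

Suppose there are infinitely many repetitions, with eigenvectors $v_l$ and measurement positions $q_l$. Then $|\Phi(q_l)v_l|>c_\Phi/2$. Since $\Phi$ is bounded and the unit sphere is compact, there is an infinite index set on which $|\Phi(q_l)v_{l'}|\ge c_\Phi/4$ for all $l,l'$. At its $j$th element $l'$, the smallest eigenvalue of $G_i$ equals $v_{l'}^\top G_iv_{l'}\ge(j-1)c_\Phi^2/16$. For large $j$ this exceeds $\lambda$, a contradiction.\hfill$\blacksquare$

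\subsubsection{Safety (Proposition~\ref{pr:safe})}
The initial cells are at mutual distance at least $2r$, and each contains the ball of radius $a/2-r\ge\tau_0$ around its setpoint. Lemma~\ref{lem:go} with $\bS=\{\bar p_{i,0}\}$ gives feasibility, and hence safety, until the first agent enters phase~$1$. At that time, all agents are $\tau_0$-locked.

By Lemma~\ref{lem:go} and monotonicity of $\chi_\tau$, they remain $\tau_0$-locked forever. Each new cell contains $\bB_{\tau_0}(\bar p_i)$, so a cell update preserves feasibility by Lemma~\ref{lem:go}(a). Feasibility implies the state and input constraints.

At any later time, consider the latest phase that some agent has entered. Every agent has finished the preceding phase. It has either entered the latest phase or still holds its last setpoint. In both cases $\bar p_i\in\bS_i$, so $p_i\in\bS_i\oplus\bB_{\tau_0}$. By~\eqref{eq:phase}, there is no collision.

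Each agent finishes its work in a phase by Lemmas~\ref{lem:go} and~\ref{lem:explore}. A message of phase $l$ is discarded only once a message of phase $l+2$ exists, and by then all agents have entered phase $l+1$. Until then, it spreads along the connected graph of Assumption~\ref{as:gossip}. By induction, every phase ends.\hfill$\blacksquare$

\subsubsection{Routes (Proposition~\ref{pr:route})}
If $\|z_i-y_i\|\le\tau_0$ for all $i$, the segments $[z_i,y_i]$ are at distance at least $b-2\tau_0\ge2r+2\tau_0$. The labeling is unique because $b>2\tau_0$.

In general, note that $g\le b\le L$, and distinguish two cases. In \emph{Case~I}, $\mu b<2g$, and we put $y'=y$. In \emph{Case~II}, $\mu b\ge2g$, and we obtain $y_i'$ by moving $y_i$ towards the origin until its norm is an integer multiple of $b/4$. In both cases, $y'\in\bQ^M$, $\|y_i'-y_i\|\le b/4$ and $\sep(y')\ge b/2$. Relabel $y$ and $y'$ together so as to minimize $\sum_i\|z_i-y_i'\|^2$. As in~\cite{Turpin}, comparison with a transposition gives
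\begin{equation}\label{eq:mono}
(z_i-z_j)^\top(y_i'-y_j')\ge0\qquad\text{for all }i,j.
\end{equation}

\emph{The path.} Let $(\alpha,\beta)$ traverse the polygonal line through $(1,0)$, $(1,\mu)$, $(\mu,1)$ and $(0,1)$. Parametrize it by $t=1-\alpha+\beta\in[0,2]$, and put $\pi(t)=\alpha z+\beta y'$. Since $1\le\alpha+\beta\le1+\mu$, we have $\pi(t)\in\bG^M$ and $\beta\ge t/2$. Each $\pi_i$ is $L$-Lipschitz, because $|d\alpha|+|d\beta|=dt$ and $\|z_i\|,\|y_i'\|\le L$. By~\eqref{eq:mono}, the separation $s(t)=\sep(\pi(t))$ satisfies
\[
s(t)^2\ge\alpha^2a^2+\beta^2\sep(y')^2.
\]
In particular, $s(t)\ge tb/4$.

We also have $s(t)\ge g$. On the first edge, $s\ge a$. In Case~I, the Cauchy--Schwarz inequality gives $s\ge(1+\mu)ab/\sqrt{a^2+b^2}$ on the second edge, and $s\ge b$ on the third. In Case~II, $\beta\ge\mu$ on these two edges, so $s\ge\mu b/2\ge g$. Altogether, $s(t)\ge\omega(t)/2$ with $\omega(t)=g+tb/4$.

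\emph{Short legs.} Go from $\pi(t)$ to $\pi(t')$, where $0\le t'-t\le\eta\omega(t)/(8L)$. With $s=s(t)$, each point moves by at most $\eta s/4\le(s-2r)/4$. The segments are therefore at distance at least $s-(s-2r)/2\ge2r+2\tau_0$, so this is a leg. A full step multiplies $\omega$ by $1+\eta b/(32L)$, whose logarithm is at least $\eta b/(33L)$. Hence an interval $[t_0,t_1]$ takes at most
\begin{equation}\label{eq:count}
1+\frac{33L}{\eta b}\log\frac{\omega(t_1)}{\omega(t_0)}
\end{equation}
legs. In Case~I, we use short legs on $[0,2]$, where the ratio in~\eqref{eq:count} is $1+b/(2g)=1+\xi$.

\emph{Shell legs.} In Case~II, $\xi=1/\mu$. Put $\beta_0=2g/b\le\mu$. We use short legs on $[0,\beta_0]$ and $[\mu,2]$, where the ratios are $3/2$ and at most $2/\mu$.

It remains to move from $z+\beta_0y'$ to $z+\mu y'$. Group the agents into shells of equal $\|y_i'\|$. There are at most $4L/b+1$ shells. Move one whole shell per leg, in order of decreasing norm. In such a leg, points of the segments of agents $i$ and $j$ have the form $z_i+\beta_iy_i'$ and $z_j+\beta_jy_j'$, with $\beta_i,\beta_j\in[\beta_0,\mu]$. The order of the shells ensures
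\[
(\beta_i-\beta_j)\big(\|y_i'\|^2-\|y_j'\|^2\big)\ge0.
\]
Let $d$ be the difference of the two points. By~\eqref{eq:mono},
\begin{align*}
d^\top(y_i'-y_j')&\ge(\beta_iy_i'-\beta_jy_j')^\top(y_i'-y_j')\\
&=\tfrac{\beta_i+\beta_j}2\|y_i'-y_j'\|^2\\
&\quad+\tfrac{\beta_i-\beta_j}2\big(\|y_i'\|^2-\|y_j'\|^2\big)\\
&\ge\beta_0\|y_i'-y_j'\|^2.
\end{align*}
Thus $\|d\|\ge\beta_0b/2=g\ge2r+2\tau_0$, as required. A last leg leads from $y'$ to $y$. Its segments are at distance at least $b/2\ge g$.

\emph{Total.} In both cases, the number of legs is at most
\[
4+\frac{4L}b+\frac{33L}{\eta b}\log(1+3\xi).
\]
The first two terms sum to at most $8L/(\eta b)$. Since $\xi\ge1/2$, we have $8\le9\log(1+3\xi)$, and~\eqref{eq:K} follows.\hfill$\blacksquare$

\subsubsection{Separation (Proposition~\ref{pr:sep})}
Write $b^*=b^*(\psi)$ and $\bar\psi=\sup\psi$. Define the cost of a partition of $\bA$ by serving each set from its centroid. This cost bounds $H$ at these centroids from above. By~\eqref{eq:axis}, the Voronoi partition of $y$ has cost $H(y,\psi)-\sum_im_i\|y_i-c_i\|^2$.

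Consider a pass that merges cells $i$ and $i'$, and let $\hat m$ be the mass of $\bO$. Then $\hat m\ge m_i+m_{i'}$ and $\hat m\ge\frac1M\int\psi$. By~\eqref{eq:axis}, merging raises the cost by
\[
\frac{m_im_{i'}}{m_i+m_{i'}}\|c_i-c_{i'}\|^2\le\frac{\hat mb^2}4,
\]
where the left side is read as zero if both masses vanish.

An $\ell_1$-ball of radius $s$ has volume $(2s)^D/D!$. Define $\rho$ by $\bar\psi(2\rho)^D/D!=\hat m$. The layer-cake formula gives
\[
\int_{\bO}\|q-\hat c\|_1\psi\,dq\ge\int_0^\rho\Big(\hat m-\bar\psi\frac{(2s)^D}{D!}\Big)ds=\frac{D\hat m\rho}{D+1}.
\]
The selected coordinate $j$ therefore satisfies
\[
t:=\frac1{\hat m}\int_{\bO}|q_j-\hat c_j|\psi\,dq\ge\frac\rho{D+1}=\frac{\kappa_D}2\Big(\frac{\hat m}{\bar\psi}\Big)^{1/D}\ge\frac{b^*}2.
\]
Serve the two halves of $\bO$ from $\hat c\pm te_j$, with $e_j$ the $j$th unit vector. This changes the cost by
\[
\int_{\bO}\big(t^2-2t|q_j-\hat c_j|\big)\psi\,dq=-\hat mt^2.
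\]
The centroids of the halves do at least as well, and they lie in $\bA$. The merge and the split together thus lower the cost by at least $\hat m((b^*)^2-b^2)/4\ge\Gamma(\psi)$.

No other operation raises the cost. Since $0\le H\le L^2\int\psi$, the bound on $J$ follows. Step~2 is never executed twice in a row, so there are at most $2J+2$ passes. Adding the decreases gives~\eqref{eq:descent}.

The output has separation at least $b$, and it equals $c(y',\psi)$ for some $y'$ with $\sep(y')\ge b$. The cell $\bW=\bW_{y',i}$ contains $y_i'+\frac b{2L}(\bA-y_i')$. Hence
\begin{equation}\label{eq:ball}
\bW\text{ contains a ball of radius }Rb/(2L).
\end{equation}
Let $F$ be an affine function with unit gradient that is nonnegative on $\bA$. By~\eqref{eq:ball}, $\bar F=\max_{\bW}F\ge Rb/L$. For $s\in[0,1]$, the set $\{q\in\bW:F(q)\ge s\bar F\}$ contains a copy of $\bW$ scaled by $1-s$ about a maximizer. The unweighted mean of $F$ over $\bW$ is therefore at least $\bar F\int_0^1(1-s)^Dds=\bar F/(D+1)$. The weighted mean $F(c_i(y',\psi))$ is at least $\inf\psi/\bar\psi$ times as large, and so at least $w^*(\psi)$. Applying this to every facet of $\bA$ proves the claimed distance from the border.

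Finally, let $y$ be a global minimizer. All its cells have positive mass, because a cell without mass could be merged for free before a split. For each $b<b^*$, \eqref{eq:descent} forces $y=c(y,\psi)$ and $J=0$, so $\sep(y)\ge b$. Letting $b\uparrow b^*$ completes the proof.\hfill$\blacksquare$

\subsubsection{Conclusion}
By Proposition~\ref{pr:sep} and Assumption~\ref{as:radius}, $T(y^\circ,\phi)$ lies in $\bQ^M$, has separation at least $b$, and costs no more than $y^\circ$. Proposition~\ref{pr:route} gives a route with at most $K^*$ legs. By Proposition~\ref{pr:safe}, the agents complete it safely in finite time, and Lemma~\ref{lem:go}(b) gives convergence. If $y^\circ$ is a global minimizer, then it is centroidal with $\sep(y^\circ)>b$, so $T(y^\circ,\phi)=y^\circ$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:learn}}
Let $\bY^*$ be the compact set of global minimizers of $H(\cdot,\phi)$. The last paragraph shows that $\bY^*\subseteq\bY$, so $\bY$ is nonempty and the global planner is well defined. Every new target of either planner lies in $\bY$. Hence $y^n\in\bQ^M$ and $\sep(y^n)\ge a$ for all $n$, and all routes exist. Proposition~\ref{pr:safe} gives feasibility, safety and the termination of every stage.

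\subsubsection{Estimation}
Let $G=\sum_iG_i\succeq8^nI$ be the matrix of stage $n$. The posterior covariance of Bayesian linear regression on all data up to this stage is at most $\sigma^2G^{-1}$. So the predictive variance at $q$ is at most $\sigma^28^{-n}\|\Phi(q)\|^2$.

No value measured in stage $n$ is used before all agents have finished exploring. The number and the positions of the measurements of that stage are therefore independent of its noise. Conditioning on them gives
\[
\mathrm E\|\hat\theta_n-\theta\|^2=\sigma^2\,\mathrm E\operatorname{tr}G^{-1}\le\upsilon\sigma^28^{-n}.
\]
Thus $\sum_n4^n\|\hat\theta_n-\theta\|^2$ has finite expectation and is almost surely finite. Since $\Phi$ is bounded and $\phi\ge0$, this proves (a). From now on we work on this event, where
\[
\varepsilon_n:=\sup_{y\in\bA^M}|H(y,\psi_n)-H(y,\phi)|=o(2^{-n}).
\]

Throughout stage $n$, every agent is $\tau_{n-1}$-locked. If the route of this stage has at most one leg, Lemma~\ref{lem:go}(a) gives
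\begin{equation}\label{eq:near}
\|p_{i,k}-y_i^{n-1}\|\le\tau_{n-1}+\tau_n+\|y_i^n-y_i^{n-1}\|
\end{equation}
whenever agent $i$ is in stage $n$.

\subsubsection{Global Planner}
The function $\zeta\mapsto\max_{y\in\bY^*}\zeta^\top y$ is convex, and hence differentiable almost everywhere. Every maximizer is a subgradient. So the maximizer $y^\infty$ is almost surely unique.

For large $n$, we have $2\varepsilon_n\le2^{-n}$. Since $\bY^*\subseteq\bY$, this implies
\[
\bY^*\subseteq\bY_n\subseteq\{y\in\bY:H(y,\phi)\le H^*(\phi)+2^{1-n}\}.
\]
By the second inclusion, every accumulation point of $\hat y^n$ lies in $\bY^*$. By the first, its inner product with $\zeta$ is at least $\zeta^\top y^\infty$. Hence $\hat y^n\to y^\infty$.

Eventually $\|\hat y_j^n-\hat y_j^{n-1}\|\le\tau_0$ for all $j$. From then on, each route has at most one leg, and the assignment of agents to components of $\hat y^n$ no longer changes. So $y^n$ converges to a relabeling of $y^\infty$, and by~\eqref{eq:near} so does $p_k$. The limit is centroidal by Proposition~\ref{pr:sep}. This proves (b).

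\subsubsection{Local Planner}
By (a), $b^*(\psi_n)$, $w^*(\psi_n)$ and $\Gamma(\psi_n)$ converge to their values at $\phi$. For large $n$, the planner therefore accepts the output of $T$, and $\sep(y^n)\ge b$. By~\eqref{eq:descent},
\[
d_n:=H(y^{n-1},\psi_n)-H(y^n,\psi_n)\ge0,
\]
and
\[
H(y^n,\phi)\le H(y^{n-1},\phi)-d_n+2\varepsilon_n.
\]
Since $\sum_n\varepsilon_n<\infty$, the sequence $H(y^n,\phi)$ converges and $d_n\to0$.

If the first case of the planner applies, then $d_n\ge\delta(H^*(\phi)-\varepsilon_n)$. If a merge occurs, then $d_n\ge\Gamma(\psi_n)$. Both can thus happen only finitely often. For large $n$, we get $\hat y^n=c(y^{n-1},\psi_n)$ and
\[
\sum_im_i(y^{n-1},\psi_n)\|\hat y_i^n-y_i^{n-1}\|^2\le d_n\to0.
\]

By Assumption~\ref{as:feat} and $\theta\ne0$, the density $\phi$ has positive mass on every ball in $\bA$. By~\eqref{eq:ball} and compactness, the cell masses of configurations with separation at least $b$ have a positive lower bound, for $\phi$ and for all large $n$ also for $\psi_n$. Hence $\hat y^n-y^{n-1}\to0$. Eventually each route has at most one leg and $y^n=\hat y^n$.

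The lower bound on the masses and (a) also give $c(y^{n-1},\phi)-y^{n-1}\to0$. By dominated convergence, $c(\cdot,\phi)$ is continuous on $\bY$. So every accumulation point of $y^n$ is centroidal. Since the first case eventually never applies, the assumption on the seeds yields
\[
H(y^{n-1},\phi)\le(1+\delta)\Lambda\big(H^*(\phi)+\varepsilon_n\big)+\varepsilon_n.
\]
By~\eqref{eq:near} and continuity of $H$, these statements carry over to $p_k$. This proves (c).\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:stall}}
We describe the half $q_1\ge0$ and reflect it in the plane $q_1=0$. For $i=1,\dots,n$, put $s_i=2^{i-1}\varrho$ and $t_i=3\varrho(2^i-1)$, with $t_0=0$. Then $t_n=1$. Place agent $i$ at $p_i=(t_{i-1}+s_i,0,\dots,0)$. Since $t_i-t_{i-1}=3s_i$ and $s_{i+1}=2s_i$, its Voronoi cell is the slab $t_{i-1}\le q_1\le t_i$. Moreover, $p_i\in\bW_{p,i}\ominus\bB_\varrho$. The closest pair consists of $p_1$ and its mirror image, at distance $2\varrho$.

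Let $\phi$ depend on $q_1$ only, and let it equal $1$ plus a symmetric tent function on each interval $[t_{i-1},t_{i-1}+s_i]$. The tent has height $A_1=7$ for $i=1$ and $A_i=6$ otherwise. Then
\[
\int_{t_{i-1}}^{t_i}(q_1-t_{i-1}-s_i)\,\phi\,dq_1=s_i^2\Big(\frac32-\frac{A_i}4\Big).
\]
So $c_i=p_i$ for $i\ge2$. The centroid $c_1$ lies on the $q_1$-axis, with first coordinate less than $\varrho$. The tightened first cell lies in $\{q_1\ge\varrho\}$, so its closest point to $c_1$ is $p_1\ne c_1$.

We have $H(p,\phi)\ge\int_{\bA}q_2^2\,dq=2^D/3$. With $j=\lfloor M^{1/D}\rfloor$, the centers of $j^D$ equal cubes give $H^*(\phi)\le8\cdot2^DD/(3j^2)$. The stated ratio follows.

By~\eqref{eq:axis}, the target cost in both algorithms of~\cite{Rickenbach} is a positive multiple of $\|\bar p_i-c_i\|^2$ plus a constant. On the tightened cell, it is minimized only by $\bar p_i=p_i$. Staying at rest also has zero tracking cost, so it is the unique optimal solution. Neither the agents nor the partition ever change.\hfill$\blacksquare$

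\subsection{Proof of Theorem~\ref{th:lower}}
Put $h=4nr\le1/4$, so that $\|p_i^0\|_\infty\le h$ for all $i$. Let $J$ be the number of agents with $\|p_i^K\|_\infty\ge2h$.

\subsubsection{Many Agents Must Leave}
The other agents are at distance at least $1/4$ from the cube $[3/4,1]^D$. Put $s=\frac18(2J+2)^{-1/D}$. Cubes of side $2s$ around the $J$ agents cover less than half of $[3/4,1]^D$. Hence $H(p^K,\phi)\ge4^{-D}s^2/2$. The centers of $n^D$ equal cubes give $H^*(\phi)\le D/(12n^2)$. Comparing the two bounds shows that $J\ge c_1n^D$ for all large $n$, where $c_1>0$ depends only on $D$ and $\Lambda$.

\subsubsection{Progress in One Epoch}
The function $F(q)=\min\{\|q\|_\infty,2h\}$ is $1$-Lipschitz and constant outside $\mathbb K=[-2h,2h]^D$. In epoch $l$, the value $F(p_i)$ thus changes by at most the length $\lambda_{i,l}$ of $[p_i^{l-1},p_i^l]\cap\mathbb K$. Over all epochs, it increases by at least $h$ for each of the $J$ agents. So $\sum_{i,l}\lambda_{i,l}\ge Jh$.

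By convexity of the cells, the segments of one epoch are at mutual distance at least $2r$. The open cylinders of radius $r$ around their parts in $\mathbb K$ are therefore disjoint, and they lie in $[-3h,3h]^D$. With $v_{D-1}$ the volume of the unit ball in $\bR^{D-1}$,
\[
v_{D-1}r^{D-1}\sum_i\lambda_{i,l}\le(6h)^D.
\]
Summing over the epochs and using $h/r=4n$ yields
\[
K\ge\frac{v_{D-1}J}{6^D(4n)^{D-1}}\ge\frac{c_1v_{D-1}}{6^D4^{D-1}}\,M^{1/D}.
\]
This proves the theorem.\hfill$\blacksquare$

\end{document}
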